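\documentclass[12pt]{article}
\usepackage[margin=2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[colorlinks]{hyperref}

\newcommand{\irg}[2]{[#1\!:\!#2]}
\newcommand{\lrbr}[1]{\left\lbrace #1\right\rbrace}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\T}{^\mathsf{T}}
\newcommand{\eps}{\varepsilon}
\def\x{\mathbf x}\def\y{\mathbf y}\def\z{\mathbf z}\def\u{\mathbf u}
\def\v{\mathbf v}\def\w{\mathbf w}\def\p{\mathbf p}\def\e{\mathbf e}
\def\rr{\mathbf r}\def\tb{\mathbf t}\def\s{\mathbf s}\def\xxi{\boldsymbol\xi}
\def\XX{\mathcal X}\def\QQ{\mathcal Q}\def\FF{\mathcal F}\def\CC{\mathcal C}
\def\VV{\mathcal V}\def\WW{\mathcal W}\def\EE{\mathcal E}
\def\Ab{\mathsf A}\def\Ib{\mathsf I}\def\Xb{\mathsf X}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Diag}{Diag}
\DeclareMathOperator{\sign}{sign}
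\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\hgt}{ht}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{asm}{Assumption}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{exmp}{Example}
\newtheorem*{rem}{Remark}

\begin{document}
\title{Low concave tents:\\ a cube-root threshold for black-box concave reformulations\\ of binary optimization problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A concave tent of a function $f$ over $\{-1,1\}^n$ is a concave function on the cube that equals $f$ at the vertices. Gabl 2024 constructed such tents by conic optimization and conjectured that they can be tightened when the objective has a concave summand. We determine how much can be gained if the objective is accessed through a local oracle. The height of a tent $g$ is the least $\lambda\geq0$ with $g(\x)\leq f(\x)+\lambda(n-\|\x\|_2^2)$ on the cube. Consider objectives that are $1$-Lipschitz in the $\ell_1$-norm and are the sum of a concave function and $\Lambda\|\x\|_2^2$, where $\Lambda\geq1$. Their concave envelopes have height at most $1$, while Gabl's tents have height $\Lambda$. Suppose that each evaluation of a tent, to accuracy $1/n$, may use $N$ randomized queries, where $n^6\leq N\leq e^{n/12}$. We prove that the best height that can be guaranteed is
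\[
\Theta\big(\min\{\Lambda,\ (n/\ln N)^{1/3}\}\big).
\]
For $\Lambda=o((n/\ln N)^{1/3})$ the height $\Lambda$ is optimal up to a factor $1-o(1)$, and the lower bound already applies to the tent that is assigned to the zero function. Above the threshold, the optimal order is attained by a new tent that only uses values at the vertices and needs no assumption on the curvature.
\end{abstract}
{\bf Keywords:} Nonconvex Optimization, Concave Extensions, Exact Penalties, Oracle Complexity

\section{Introduction}
The subject of this paper is the binary optimization problem
\begin{align}\label{eqn:Problem}
\min_{\x\in\R^n}\lrbr{f(\x)\colon \x\in\XX},\qquad \XX\coloneqq\lrbr{-1,1}^n .
\end{align}
A \textit{concave tent} of $f$ over $\XX$ is a finite concave function $g$ on $\QQ\coloneqq\conv(\XX)=[-1,1]^n$ with $g=f$ on $\XX$. Minimizing $g$ over $\QQ$ gives the optimal value of \eqref{eqn:Problem}. The notion is due to Gabl \cite{gabl} and specializes the concave extensions of \cite{crama,tawarmalani}. Gabl constructs tents for objectives that are the sum of a concave function $h$, a quadratic function and a maximum of affine functions, and uses their supergradients to round fractional points. He argues that tents should be small. For $h=0$ he shows that his tents lie between the concave envelope and every concave quadratic update of $f$, and that the strongest of them is the envelope \cite[Theorems 13 and 15]{gabl}. The term $h$, however, is simply carried over into the tent, and \cite[Section 6]{gabl} conjectures that a modified construction would admit similar guarantees when $h\neq0$.

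There appears to be much room for such an improvement. Write
\[
\sigma(\x)\coloneqq n-\|\x\|_2^2 ,
\]
and let $f(\x)=h(\x)+\Lambda\|\x\|_2^2$. On this part of Gabl's class, every version of the conic tent equals the classical update $f+\Lambda\sigma$. If $f$ is $1$-Lipschitz in the $\ell_1$-norm, then its concave envelope lies below $f+\sigma$, no matter how large $\Lambda$ is. We ask for which $\lambda$ between $1$ and $\Lambda$ there is a tent below $f+\lambda\sigma$ that can be evaluated efficiently. As $h$ is an arbitrary concave function, we let the algorithm access it through an oracle, in the tradition of \cite{nemirovski}.

The answer has a threshold. With polynomially many queries, only a vanishing fraction of $\Lambda$ can be saved as long as $\Lambda=o((n/\ln n)^{1/3})$. On the other hand, a parameter of order $(n/\ln n)^{1/3}$ can be reached for all Lipschitz objectives, whether or not they have the structure required in \cite{gabl}.

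Concave reformulations by quadratic penalties go back to Raghavachari \cite{raghavachari}. Bounds on the penalty parameter and other penalty terms are studied, for example, in \cite{kalantari,desantis}. These results concern penalties of a prescribed form, whereas our lower bound concerns all tents. It cannot be obtained by hiding a vertex with a large objective value, which is the usual way to show that envelopes are intractable. Indeed, $f+\sigma$ overestimates the envelope, is exact on $\XX$, and costs one query. It only fails to be concave, so the proof has to show that concavity itself is expensive.

The closest result of this kind is due to Kornowski and Shamir \cite[Theorem 2]{ks}. They consider algorithms that approximate a Euclidean Lipschitz function on $\R^n$ by a smooth function. If the algorithm is translation invariant and makes polynomially many queries within a bounded radius, then the smoothness constant is at least $\sqrt n$ up to logarithmic factors, although dimension-free approximations exist \cite{lasry}. Deterministic smoothing is treated in \cite{jordan,kornowski}, and query-efficient smooth interpolation of functions with values in $\{0,1\}$ in \cite{bernasconi}. From \cite{ks} we borrow the idea of a staircase that rises along a hidden direction and whose steps cannot be seen from one another. Their straight line is of no use here, since a bound of the form $f+\lambda\sigma$ says nothing in the middle of the cube. We replace it by a random path that stays close to $\XX$, and this leads to the exponent $1/3$. We assume no invariance and no bound on the query radius. Moreover, our hard objectives have bounded one-sided curvature, and we obtain the sharp constant in front of that curvature.

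\section{Contribution}
All results refer to objectives that are $1$-Lipschitz in the $\ell_1$-norm and to tents that are evaluated by a randomized algorithm with $N$ queries to a local oracle. The model is specified in Section~\ref{sec:Definitions}.
\begin{itemize}
\item For every $\lambda\geq12$ we construct a tent below $f+(\lambda+1)\sigma$ that is evaluated from at most $2\lambda^2n^2\exp(72n/\lambda^3)$ values of $f$ on $\XX$ (Theorem~\ref{thm:Upper}).
\item We prove that for $\Lambda\geq1$, $N\geq n$ and $\Lambda^3\ln N=o(n)$, no construction for the objectives $h+\Lambda\|\cdot\|_2^2$ improves on the parameter $\Lambda$ by more than a factor $1-o(1)$, not even at $f=0$ (Theorem~\ref{thm:Lower}). This is our main result.
\item We conclude that the best parameter is of order $\min\{\Lambda,(n/\ln N)^{1/3}\}$ for $\Lambda\geq1$ and $n^6\leq N\leq e^{n/12}$. Reaching a parameter $K\in[13,\Lambda/2]$ takes $\exp(\Theta(n/K^3))$ queries, up to polynomial factors (Theorem~\ref{thm:Main}).
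\item We transfer the lower bound from the zero function to every objective that leaves some slack in the Lipschitz and curvature bounds (Corollary~\ref{cor:Every}). We also show that any oracle-based realization of Gabl's conjecture needs exponentially many queries.
\end{itemize}

\subsection{Notation}
Vectors are set in boldface and matrices in sans-serif capitals. We write $\e$ for the all-ones vector, $\Ib$ for the identity matrix, $\irg ij=\lrbr{i,\dots,j}$ and $t_+=\max\{t,0\}$. The point of $[-1,1]$ closest to $t$ is $\clip(t)$, and $\bar\w$ is the vector with entries $\clip(w_i)$. Lipschitz constants refer to the $\ell_1$-norm from now on. For $\z\in\XX$ and $\x\in\QQ$ we have $\|\z-\x\|_1=n-\x\T\z$. Hence every random $\z\in\XX$ with mean $\y$ satisfies
\begin{align}\label{eqn:Distance}
\E\|\z-\x\|_1=n-\x\T\y ,
\end{align}
which equals $\sigma(\x)$ if $\y=\x$.

\section{Height, cost, and implications for optimization}\label{sec:Definitions}
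We first fix the class of objectives and the measure by which tents are compared.

\begin{defn}
The class $\FF(L,\Lambda)$ consists of all $L$-Lipschitz functions $f\colon\R^n\to\R$ for which $h\coloneqq f-\Lambda\|\cdot\|_2^2$ is concave. For $\Lambda=\infty$ the second requirement is dropped. The \textit{height} of a concave tent $g$ of $f$ is
\[
\hgt(g,f)\coloneqq\inf\lrbr{\lambda\geq0\colon g\leq f+\lambda\sigma\text{ on }\QQ}.
\]
\end{defn}

For finite $\Lambda$ these functions satisfy \cite[Assumption 1]{gabl} with $\Ab=\Lambda\Ib$ and a vanishing maximum term. The next proposition locates the known tents. It also shows that the height bounds the loss in the rounding step of \cite[Section 8]{gabl}, and that high tents are steep.

\begin{prop}\label{prop:Height}
Let $f\in\FF(L,\Lambda)$ and let $g$ be a concave tent of $f$.
\begin{enumerate}
\item[a)] The concave envelope of $f$ over $\XX$ is a tent of height at most $L$.
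\item[b)] If $\Lambda<\infty$, the tent of \cite[Theorem 8]{gabl} with the constraint $\diag(\Xb)=\e$ equals $f+\Lambda\sigma$ on $\QQ$, for every admissible choice of the set $\CC$ in that theorem.
\item[c)] If $g$ has finite height, $\p$ is a supergradient of $g$ at $\x$, and $\z$ minimizes $\p\T\z$ over $\XX$, then $f(\z)\leq f(\x)+\hgt(g,f)\,\sigma(\x)$.
\item[d)] If $g$ is $K$-Lipschitz, then $K\geq\hgt(g,f)-L$.
\end{enumerate}
\end{prop}
\begin{proof}
The envelope at $\x$ is the maximum of $\E f(\z)$ over random vertices with mean $\x$, so a) follows from \eqref{eqn:Distance}. In b), the conic problem is feasible for $\x\in\QQ$, and its objective $\Lambda\,\mathrm{Tr}(\Xb)$ has the constant value $\Lambda n$. The tent is therefore $h+\Lambda n=f+\Lambda\sigma$. For c) we have $f(\z)=g(\z)\leq g(\x)+\p\T(\z-\x)\leq g(\x)$. For d), a random vertex with mean $\x$ gives $g(\x)\leq\E f(\z)+K\sigma(\x)\leq f(\x)+(K+L)\sigma(\x)$.
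\end{proof}

A \textit{local oracle} answers a query $\w\in\R^n$ with $f(\w)$ and possibly further information, subject to the rule that functions which agree on a neighborhood of $\w$ produce the same answer. For instance, it may return all supergradients of $h$ at $\w$ and all derivatives that exist there. Since the quadratic term is known, it makes no difference whether the oracle refers to $f$ or to $h$.

\begin{defn}
A \textit{tent scheme} on a class $\FF$ assigns a concave tent $g_f$ to every $f\in\FF$. It has \textit{cost} at most $N$ if there is a randomized algorithm that, for every $f\in\FF$ and every input $\x\in\QQ$, makes at most $N$ queries to a local oracle for $f$ and returns a number within $1/n$ of $g_f(\x)$ with probability at least $2/3$.
\end{defn}

Queries may be adaptive and may lie outside the cube, and all other computations are free. The tent in Proposition~\ref{prop:Height}~b) has cost one.

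\section{Constructing low concave tents via sampling}\label{sec:Upper}
In this section $f\in\FF(1,\infty)$ and $\lambda\geq12$, and we set $\beta\coloneqq3/\lambda\leq1/4$. For $\x\in\QQ$ let $\z\in\XX$ have independent entries with means $t_i\coloneqq\sin(\pi x_i/2)$, and define
\begin{align}\label{eqn:SoftMin}
F(\x)\coloneqq-\frac1\beta\ln\E\,e^{-\beta f(\z)} .
\end{align}
The function $F$ is continuous on $\QQ$ and equals $f$ on $\XX$. Both ingredients are familiar: Gaussian versions of \eqref{eqn:SoftMin} are known as local entropy \cite{chaudhari}, and the sine is the variance-stabilizing parametrization of a coin. We will use that $e^{2\beta}-1\leq2.6\beta\leq0.65$, and that $t_i$ has the sign of $x_i$ and satisfies $|t_i|\geq|x_i|$.

\begin{lem}\label{lem:SoftMin}
Let $Y\coloneqq e^{-\beta f(\z)}$. The following hold.
\begin{enumerate}
\item[a)] $F+\lambda\sigma$ is concave on $\QQ$, and $F$ is $5$-Lipschitz.
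\item[b)] $F\leq f+\sigma$ on $\QQ$.
\item[c)] $\E Y^2\leq(\E Y)^2\exp(2\beta^2\sigma(\x))$.
\end{enumerate}
\end{lem}
\begin{proof}
Flipping one entry of $\z$ changes $Y$ by a factor of at most $e^{2\beta}$. For a) it suffices to consider interior points. Regard $P\coloneqq\E Y$ as a multilinear function of $\tb$, put $s_i\coloneqq z_i/(1+t_iz_i)$, and let a prime indicate the distribution of $\z$ reweighted by $Y/P$. Differentiation gives
\[
\nabla_{\tb}\ln P=\E'\s,\qquad
\nabla^2_{\tb}\ln P=\mathrm{Cov}'(\s)-\Diag(\E's_1^2,\dots,\E's_n^2).
\]
Before reweighting we have $\E s_i=0$, $\E|s_i|=1$ and $\E s_i^2=1/(1-t_i^2)$. Reweighting multiplies the law of $z_i$ by $\E[Y\mid z_i]/P\in[e^{-2\beta},e^{2\beta}]$. Hence
\[
|\E's_i|\leq2.6\beta\leq0.65,\qquad \E's_i^2\leq\frac{1.65}{1-t_i^2}.
\]
As a function of $x_i$, the mean $t_i$ satisfies $(dt_i/dx_i)^2=\frac{\pi^2}4(1-t_i^2)$ and $|d^2t_i/dx_i^2|\leq\frac{\pi^2}4$. Covariance matrices are positive semidefinite, so the chain rule yields
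\[
\nabla^2_{\x}\ln P\succeq-\tfrac{\pi^2}4(1.65+0.65)\,\Ib\succeq-6\,\Ib .
\]
Thus $\nabla^2F\preceq(6/\beta)\Ib=2\lambda\Ib$. Also $|\partial_iF|\leq2.6\pi/2\leq5$, which proves a). Part b) follows from Jensen's inequality and \eqref{eqn:Distance}, because $F(\x)\leq\E f(\z)\leq f(\x)+n-\x\T\tb\leq f(\x)+\sigma(\x)$.

For c) let $Y_i\coloneqq\E[Y\mid z_1,\dots,z_i]$. Given $z_1,\dots,z_{i-1}$, the quotient $Y_i/Y_{i-1}$ has mean one and takes at most two values, whose ratio is at most $e^{2\beta}$. These values differ by at most $2.6\beta$, so the conditional variance is at most $\frac14(1-t_i^2)(2.6\beta)^2\leq2\beta^2(1-x_i^2)$. Therefore $\E Y_i^2\leq\exp(2\beta^2(1-x_i^2))\,\E Y_{i-1}^2$, and we multiply these bounds over $i$.
\end{proof}

By c), sampling is cheap where $\sigma$ is small. Where $\sigma$ is large, $F+\lambda\sigma$ exceeds all values of $f$ on $\XX$, and we can cut it off.

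\begin{thm}\label{thm:Upper}
Let $f\in\FF(1,\infty)$ and $\lambda\geq12$. Then
\[
g(\x)\coloneqq\min\lrbr{F(\x)+\lambda\sigma(\x),\ f(\e)+2n}
\]
is a $3\lambda$-Lipschitz concave tent of $f$ of height at most $\lambda+1$. For $\eta\in(0,1]$ it can be evaluated to accuracy $\eta$, with probability at least $2/3$, from at most $2\lambda^2\eta^{-2}\exp(72n/\lambda^3)$ values of $f$ on $\XX$.
\end{thm}
\begin{proof}
On $\XX$ we have $|f-f(\e)|\leq2n$, so $g=f$ there. Concavity, the Lipschitz constant and the height follow from Lemma~\ref{lem:SoftMin}~a) and b).

To evaluate $g$ we first query $f(\e)$. If $\sigma(\x)\geq4n/\lambda$, then $F\geq f(\e)-2n$ implies $g(\x)=f(\e)+2n$. Otherwise Lemma~\ref{lem:SoftMin}~c) gives $\E Y^2/(\E Y)^2\leq\exp(72n/\lambda^3)$. By Chebyshev's inequality, the mean of
\[
R\coloneqq\left\lceil12(\beta\eta)^{-2}\exp(72n/\lambda^3)\right\rceil
\]
independent copies of $Y$ has relative error at most $\beta\eta/2$ with probability at least $2/3$. Inserting this mean into \eqref{eqn:SoftMin} then causes an error of at most $\eta$. Since $12/\beta^2=4\lambda^2/3$, the number $R+1$ obeys the stated bound.
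\end{proof}

\begin{exmp}
The function $f(\x)=\prod_i\bar x_i$ is $1$-Lipschitz, and on $\QQ$ it is its own multilinear extension. Its Hessian tends to $\e\e\T-\Ib$ as $\x$ approaches $\e$ from the interior. The classical update $f+\lambda\sigma$ is therefore concave on $\QQ$ only if $\lambda\geq(n-1)/2$. Theorem~\ref{thm:Upper} reaches height $O((n/\ln n)^{1/3})$ with polynomially many queries, for this and every other $1$-Lipschitz objective.
\end{exmp}

\section{A lower bound for all tent schemes}\label{sec:Lower}
We divide the proof into three parts. First we construct a random path near $\XX$ whose direction cannot be inferred from its current position. Then we construct an objective that climbs along the path, although the ascent is invisible from each point of the path. Finally we show that a cheap concave function can keep up with this ascent only if it lies high above the objective from the start. The following is in force throughout the section.

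\begin{asm}\label{asm:Parameters}
The number $1/\eps\geq100$ is an integer, $1\leq\Lambda<\infty$, $N\geq n\geq2$, and $n\geq\eps^{-13}\Lambda^3\ln N$.
\end{asm}

We will work with the parameters
\[
m\coloneqq\left\lceil\frac\Lambda\eps\right\rceil,\quad
T\coloneqq\frac{m^2}{\eps^2},\quad
M\coloneqq\frac{m^2}{\eps^4},\quad
\nu\coloneqq\frac nM,\quad
\delta\coloneqq\frac{\eps^3}m,\quad
\zeta\coloneqq\eps\delta,\quad
a\coloneqq\frac{2\Lambda}{(1+24\eps)m},
\]
and $M'\coloneqq M-2m+1$. Since $1/\eps\leq m\leq2\Lambda/\eps$, they satisfy
\begin{align}\label{eqn:Parameters}
\nu T=\eps^2n,\quad \zeta=\frac mM,\quad M'\geq(1-\delta)M,\quad \frac1m\leq a\leq2\eps,\quad
\frac\nu m\geq\frac{\eps^7n}{8\Lambda^3}\geq\frac{12\ln N}{\eps^5}.
\end{align}
In particular $T\leq M\leq n$.

\subsection{A path with a hidden direction}
For $i\in\irg1n$ choose a sign $b_i\in\lrbr{-1,1}$ and a time $\tau_i\in\irg{-m}{M-m-1}$, all uniformly and independently. The range of the times contains $\irg{-m}{T+m}$. Define points $\x^0,\dots,\x^T\in\QQ$ by
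\[
x_i^k\coloneqq b_i\,\clip\Big(\frac{k-\tau_i}m\Big).
\]
Coordinate $i$ rests at $-b_i$, crosses the interval in $2m$ steps around time $\tau_i$, and then rests at $b_i$. Let $\rr^k$ be the vector $\x^k$ with its fractional entries, i.e.\ those in $(-1,1)$, replaced by zero. For $k\neq l$ and $\w\in\R^n$ put
\[
\WW_{kl}\coloneqq\lrbr{i\colon\min\{k,l\}-m<\tau_i<\max\{k,l\}+m},\qquad
S_{kl}(\w)\coloneqq\sum_{i\in\WW_{kl}}b_i\bar w_i .
\]
Note that $S_{kl}=S_{lk}$.

\begin{lem}\label{lem:Conditional}
For every fixed $\w\in\R^n$ we have
\begin{align}
\E[\x^{k+1}-\x^k\mid\x^k]&=-\frac1{mM'}\,\rr^k &&(k<T),\label{eqn:Drift}\\
\E[S_{kl}(\w)\mid\x^k]&=\frac{k-l}{M'}\,\bar\w\T\rr^k &&(l\neq k).\label{eqn:Clock}
\end{align}
\end{lem}
\begin{proof}
Given $\x^k$, the pairs $(b_i,\tau_i)$ remain independent. If $x_i^k=j/m$ with $|j|<m$, then $(b_i,\tau_i)$ is $(1,k-j)$ or $(-1,k+j)$ with equal probability. In both cases $x_i^{k+1}-x_i^k=b_i/m$ and $i\in\WW_{kl}$, so this coordinate contributes zero to both expectations.

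If $|x_i^k|=1$, then $\tau_i$ is uniform on the $M'$ times with $|\tau_i-k|\geq m$, and $b_i=x_i^k\sign(k-\tau_i)$. The coordinate moves in the next step only if $\tau_i=k+m$, and then it moves by $-x_i^k/m$. This gives \eqref{eqn:Drift}. Exactly $|k-l|$ of the $M'$ times put $i$ into $\WW_{kl}$, and for all of them $b_i=x_i^k\sign(k-l)$. This gives \eqref{eqn:Clock}.
\end{proof}

The points that can be found from $\x^k$ will be shown to lie in the open random set
\[
\VV_k\coloneqq\Big\{\w\in\R^n\colon\Big|S_{kl}(\w)-\frac{k-l}{M'}\,\bar\w\T\rr^k\Big|<\eps\nu|k-l|\ \text{ for all }l\in\irg0T\setminus\{k\}\Big\}.
\]
Let $\EE$ be the event that no time is chosen by more than $(1+\eps)\nu$ coordinates. On $\EE$, each $\x^k$ has at most $4m\nu\leq\eps n$ fractional entries, and for $d\coloneqq|k-l|\geq1$ we have
\begin{align}\label{eqn:Balanced}
\|\x^k-\x^l\|_1\leq4\nu d\leq\eps n,\qquad
|\WW_{kl}|\leq(1+\eps)\nu(d+2m-1)\leq2(1+\eps)m\nu d .
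\end{align}

\begin{lem}\label{lem:Typical}
Fix $k$. Let at most $N$ points of $\R^n$ be determined by $\x^k$ and by a random seed that is independent of $(b_i,\tau_i)_{i}$. With probability at least $1-1/(3n^2)$, the event $\EE$ occurs and all these points belong to $\VV_k$.
\end{lem}
\begin{proof}
By Chernoff's bound and \eqref{eqn:Parameters}, $\EE$ fails with probability at most $Me^{-\eps^2\nu/3}\leq MN^{-10}$. Now condition on the seed and on an $\x^k$ with at most $4m\nu$ fractional entries; all other values of $\x^k$ are excluded by $\EE$. This fixes the points. For each of them, $S_{kl}(\w)$ is a sum of independent terms in $[-1,1]$ with total variance at most
\[
\sum_i\Prob(i\in\WW_{kl}\mid\x^k)\leq4m\nu+\frac{nd}{M'}\leq6m\nu d .
\]
By Bernstein's inequality, it deviates from its mean \eqref{eqn:Clock} by $\eps\nu d$ or more with probability at most
\[
2\exp\Big(-\frac{\eps^2\nu^2d^2}{12m\nu d+\frac43\eps\nu d}\Big)\leq2\exp\Big(-\frac{\eps^2\nu}{13m}\Big)\leq2N^{-10}.
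\]
The total failure probability is at most $(M+2NT)N^{-10}\leq3N^{-8}\leq1/(3n^2)$.
\end{proof}

This is where the exponent $3$ enters. For fixed $\eps$, the squared Euclidean length of a step is of order $\nu/m$, hence of order $n/\Lambda^3$, and it has to dominate $\ln N$.

\subsection{An objective that climbs along the path}
Define the separable Huber function
\[
\Phi(\v)\coloneqq\sum_{i=1}^n\max_{|p|\leq1}\Big\{pv_i-\frac{p^2}{2m}\Big\}.
\]
Its $i$-th summand equals $mv_i^2/2$ for $|v_i|\leq1/m$ and $|v_i|-1/(2m)$ otherwise. Thus $\Phi$ is nonnegative and $1$-Lipschitz, $\Phi-\frac m2\|\cdot\|_2^2$ is concave, and
\begin{align}\label{eqn:Huber}
\Phi(\v)\geq\sum_{i\in\WW}|v_i|-\frac{|\WW|}{2m}\qquad\text{for all }\WW\subseteq\irg1n .
\end{align}
At $\x^k$ we place a bump $B_k$ of size $\nu k$, and we glue the bumps together by an infimum in the manner of McShane's extension formula \cite{mcshane}:
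\begin{align*}
B_k(\w)&\coloneqq\nu k\Big(1-\frac{\Phi(\w-\x^k)}{\eps n}\Big)_+^2,\\
B(\w)&\coloneqq\min\Big\{\nu T,\ \inf_{k\in\irg0T,\ \v\in\VV_k}\big\{B_k(\w)+(1+22\eps)\,\Phi(\w-\v)\big\}\Big\}.
\end{align*}
Our hard objective is $f\coloneqq aB$. We will compare it with the functions $f_k\coloneqq aB_k$. Note that $f_k$ depends on the path only through $\x^k$, and that $f_0=0$.

\begin{lem}\label{lem:Objective}
The following hold.
\begin{enumerate}
\item[a)] The functions $f$ and $f_k$ belong to $\FF(1/2,\Lambda)$ and take values in $[0,n]$. Moreover, $f_k$ is $2a\eps$-Lipschitz and $f_k(\x^k)=a\nu k$.
\item[b)] On $\EE$ we have $f=f_l$ on $\VV_l$ for all $l\in\irg0T$.
\end{enumerate}
\end{lem}
\begin{proof}
Since $\nu k\leq\eps^2n$, the function $B_k$ is $2\eps$-Lipschitz with values in $[0,\eps^2n]$. The function $\chi(t)\coloneqq(1-t)_+^2$ is nonincreasing and $\chi(t)-t^2$ is concave on $\R$. By the definition of $\Phi$, the function $B_k$ is therefore a minimum of functions $\nu k\,\chi\circ\psi$, where $\psi$ is affine and $\|\nabla\psi\|_2^2\leq1/(\eps^2n)$. As $\nu k\|\nabla\psi\|_2^2\leq1$, it follows that $B_k\in\FF(2\eps,1)$.

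Because $\eps m\geq1$, each function under the infimum in $B$ belongs to $\FF(1+24\eps,\,(1+24\eps)m/2)$. This class contains the constants and is closed under finite-valued infima, so it contains $B$. Multiplication by $a$ gives $f\in\FF(2\Lambda/m,\Lambda)\subseteq\FF(1/2,\Lambda)$. The remaining claims in a) are immediate.

For b) let $\w\in\VV_l$. The choice $k=l$, $\v=\w$ shows $B(\w)\leq B_l(\w)$. For the converse we need
\begin{align}\label{eqn:Compatible}
B_l(\w)-B_k(\w)\leq(1+22\eps)\,\Phi(\w-\v)\qquad\text{for all }k\text{ and all }\v\in\VV_k .
\end{align}
We may assume $d=|k-l|\geq1$ and $B_l(\w)>0$. By \eqref{eqn:Balanced}, the left-hand side is at most $\nu d+2\eps\|\x^k-\x^l\|_1\leq(1+8\eps)\nu d$. Since $(1+22\eps)(1-11\eps)\geq1+8\eps$ for $\eps\leq1/100$, it suffices to prove
\begin{align}\label{eqn:Separation}
\Phi(\w-\v)\geq(1-11\eps)\nu d .
\end{align}
This is clear if $\Phi(\w-\v)\geq\eps n$, so assume otherwise. From $B_l(\w)>0$ we also have $\Phi(\w-\x^l)<\eps n$. By \eqref{eqn:Huber} with $\WW=\irg1n$, both $\|\w-\v\|_1$ and $\|\w-\x^l\|_1$ are then at most $\frac32\eps n$, and \eqref{eqn:Balanced} gives $\|\v-\x^k\|_1\leq4\eps n$. Clipping does not increase these distances, and $\x^k$ and $\x^l$ each have at most $\eps n$ fractional entries. Hence
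\[
\bar\w\T\rr^l\geq(1-3\eps)n,\qquad\bar\v\T\rr^k\geq(1-5\eps)n .
\]
By the definition of $\VV_l$ and $\VV_k$, the numbers $S_{kl}(\w)$ and $S_{kl}(\v)$ are within $\eps\nu d$ of $\frac{l-k}{M'}\bar\w\T\rr^l$ and $\frac{k-l}{M'}\bar\v\T\rr^k$, respectively. The latter two have opposite signs, so that
\[
\sum_{i\in\WW_{kl}}|w_i-v_i|\geq|S_{kl}(\w)-S_{kl}(\v)|\geq\frac{(2-8\eps)nd}{M'}-2\eps\nu d\geq(2-10\eps)\nu d .
\]
Now \eqref{eqn:Huber} with $\WW=\WW_{kl}$ and \eqref{eqn:Balanced} yield \eqref{eqn:Separation}.
\end{proof}

\subsection{Following the tent along the path}
Fix a tent scheme on $\FF(1/2,\Lambda)$ of cost at most $N$. If $\phi$ is one of the functions $f$ and $f_k$, then $\bar g_\phi\coloneqq\min\{g_\phi,n\}$ is a concave tent of $\phi$ with values in $[0,n]$. In order to work with gradients we average over a small box. With $\xxi$ uniform on $\QQ$ and independent of the path, put
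\[
G_\phi(\y)\coloneqq\E_{\xxi}\,\bar g_\phi\big((1-\zeta)\y+\zeta\xxi\big),\qquad\y\in\QQ .
\]
This function is concave. In the interior of $\QQ$, where $\bar g_\phi$ is continuous, it has the continuous partial derivatives
\begin{align}\label{eqn:Partial}
\partial_iG_\phi(\y)=\frac{1-\zeta}{2\zeta}\,\E_{\xxi}\Big[\bar g_\phi\big((1-\zeta)\y+\zeta\xxi^{i,+}\big)-\bar g_\phi\big((1-\zeta)\y+\zeta\xxi^{i,-}\big)\Big],
\end{align}
where $\xxi^{i,\pm}$ is $\xxi$ with its $i$-th entry replaced by $\pm1$. We evaluate these functions along the slightly contracted path $\y^k\coloneqq(1-\delta)\x^k$.

\begin{lem}\label{lem:Blind}
For all $k\in\irg0T$ and $i\in\irg1n$ we have
\[
\E\,|G_f(\y^k)-G_{f_k}(\y^k)|\leq\frac3n,\qquad
\E\,|\partial_iG_f(\y^k)-\partial_iG_{f_k}(\y^k)|\leq\frac3{\zeta n}.
\]
\end{lem}
\begin{proof}
Let $\u\in\QQ$ be any point determined by $\x^k$. Run the evaluation algorithm at $\u$ once for $f_k$ and once for $f$, with the same seed. The queries of the first run are determined by $\x^k$ and the seed. By Lemma~\ref{lem:Typical}, with probability at least $1-1/(3n^2)$ the event $\EE$ occurs and all of them lie in $\VV_k$. In that case $f$ and $f_k$ agree near every query, by Lemma~\ref{lem:Objective}~b) and the openness of $\VV_k$, so the two runs coincide.

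On the other hand, for every path with $|g_f(\u)-g_{f_k}(\u)|>2/n$, both runs are accurate, and hence differ, with probability at least $1/3$ over the seed. Such paths therefore have probability at most $1/n^2$. Since the truncated tents take values in $[0,n]$, we get $\E|\bar g_f(\u)-\bar g_{f_k}(\u)|\leq3/n$. We apply this for each fixed $\xxi$ to the points in the definition of $G_\phi(\y^k)$ and in \eqref{eqn:Partial}, and integrate over $\xxi$.
\end{proof}

Thus the gradient of the tent at $\y^k$ is essentially a function of $\x^k$. On average the tent can only rise through the small inward drift \eqref{eqn:Drift}, and concavity bounds the inward slope in terms of the distance between the tent and the objective. This gives the main theorem.

\begin{thm}\label{thm:Lower}
Under Assumption~\ref{asm:Parameters}, every tent scheme on $\FF(1/2,\Lambda)$ of cost at most $N$ assigns to the zero function a tent $g_0$ with
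\[
\hgt(g_0,0)\geq(1-30\eps)\Lambda .
\]
\end{thm}
\begin{proof}
We first bound $G_{f_k}$ from below. For $\u\in\QQ$ and a random vertex $\z$ with mean $\u$, concavity, Lemma~\ref{lem:Objective}~a) and \eqref{eqn:Distance} give
\[
\bar g_{f_k}(\u)\geq\E_\z f_k(\z)\geq a\nu k-2a\eps\,(n-\u\T\x^k).
\]
Let $\y$ be either $\y^k$ or $\y^k+\delta\rr^k$. Both points lie in $\QQ$ and satisfy $\y\T\x^k\geq(1-\delta)\|\x^k\|_2^2$. An entry of $\x^k$ is fractional with probability less than $2m/M=2\zeta$, so that
\begin{align}\label{eqn:Norm}
\E\|\x^k\|_2^2\geq(1-2\zeta)n .
\end{align}
Taking $\u=(1-\zeta)\y+\zeta\xxi$ and averaging, we obtain for both choices of $\y$
\begin{align}\label{eqn:Floor}
\E\,G_{f_k}(\y)\geq a\nu k-2a\eps(\delta+3\zeta)n\geq a\nu k-\zeta n .
\end{align}
Define the excess at time $k$ by
\[
D_k\coloneqq\E\,G_f(\y^k)-a\nu k+2\zeta n .
\]
Since $3/n\leq m\nu=\zeta n$, Lemma~\ref{lem:Blind} and \eqref{eqn:Floor} show that $D_k\geq0$. Together with the concavity of $G_{f_k}$ they also bound the inward slope:
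\begin{align}\label{eqn:Slope}
-\E\big[\nabla G_{f_k}(\y^k)\T\rr^k\big]\leq\frac1\delta\,\E\big[G_{f_k}(\y^k)-G_{f_k}(\y^k+\delta\rr^k)\big]\leq\frac{D_k}\delta .
\end{align}

Next we estimate one step. The entries of $\y^{k+1}-\y^k$ are at most $1/m$ in absolute value. By Lemma~\ref{lem:Blind}, replacing $\nabla G_f(\y^k)$ by $\nabla G_{f_k}(\y^k)$ in a product with this vector costs at most $3/(\zeta m)=3\eps^{-4}$ in expectation, and $3\eps^{-4}\leq\eps a\nu$ by \eqref{eqn:Parameters}. The vector $\nabla G_{f_k}(\y^k)$ is determined by $\x^k$, so \eqref{eqn:Drift} applies. Hence
\begin{align*}
\E\,G_f(\y^{k+1})-\E\,G_f(\y^k)
&\leq\E\big[\nabla G_f(\y^k)\T(\y^{k+1}-\y^k)\big]\\
&\leq\E\big[\nabla G_{f_k}(\y^k)\T(\y^{k+1}-\y^k)\big]+\eps a\nu\\
&=-\frac{1-\delta}{mM'}\,\E\big[\nabla G_{f_k}(\y^k)\T\rr^k\big]+\eps a\nu
\ \leq\ \gamma D_k+\eps a\nu ,
\end{align*}
where $\gamma\coloneqq1/(\delta mM)=1/(\eps T)$. The last inequality uses \eqref{eqn:Slope}, $D_k\geq0$ and $M'\geq(1-\delta)M$. We have shown $D_{k+1}\leq(1+\gamma)D_k-(1-\eps)a\nu$, that is,
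\[
D_{k+1}-D^*\leq(1+\gamma)(D_k-D^*),\qquad D^*\coloneqq\frac{(1-\eps)a\nu}\gamma=(1-\eps)\,am\,\delta n .
\]
Iterating gives $-D^*\leq D_T-D^*\leq(1+\gamma)^T(D_0-D^*)$. As $(1+\gamma)^T\geq\gamma T=1/\eps$, we conclude
\[
D_0\geq(1-\eps)D^*=\frac{(1-\eps)^2}{1+24\eps}\,2\Lambda\delta n\geq(1-26\eps)\,2\Lambda\delta n .
\]

Finally, recall that $f_0=0$ and consider the random point $\u\coloneqq(1-\zeta)\y^0+\zeta\xxi$. Lemma~\ref{lem:Blind}, $\Lambda\geq1$ and \eqref{eqn:Norm} yield
\begin{align*}
\E\,g_0(\u)&\geq\E\,G_{f_0}(\y^0)\geq D_0-3\zeta n\geq(1-28\eps)\,2\Lambda\delta n,\\
\E\,\sigma(\u)&\leq n-(1-\zeta)^2(1-\delta)^2(1-2\zeta)n\leq(1+2\eps)\,2\delta n .
\end{align*}
Any $\lambda\geq0$ with $g_0\leq\lambda\sigma$ must therefore satisfy $\lambda\geq\frac{1-28\eps}{1+2\eps}\Lambda\geq(1-30\eps)\Lambda$.
\end{proof}

\section{The optimal height and comparisons}
We now combine the two bounds and then relate them to the constructions in \cite{gabl}.

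\subsection{The threshold}
Let $\hgt^*(n,\Lambda,N)$ be the infimum of $\sup_f\hgt(g_f,f)$ over all tent schemes on $\FF(1,\Lambda)$ of cost at most $N$, and put $\Lambda_N\coloneqq(n/\ln N)^{1/3}$. We have made no attempt to optimize the absolute constants below.

\begin{thm}\label{thm:Main}
Let $N\geq n\geq2$ and $\Lambda\in[1,\infty]$.
\begin{enumerate}
\item[a)] If $1/\eps\geq100$ is an integer and $\Lambda\leq\eps^5\Lambda_N$, then $(1-30\eps)\Lambda\leq\hgt^*(n,\Lambda,N)\leq\Lambda$.
\item[b)] If $n^6\leq N\leq e^{n/12}$, then
\[
10^{-10}\min\lrbr{\Lambda,\Lambda_N}\leq\hgt^*(n,\Lambda,N)\leq6\min\lrbr{\Lambda,\Lambda_N}.
\]
\item[c)] Let $13\leq K<\infty$ and $K\leq\Lambda/2$. The least cost $N^*$ of a scheme on $\FF(1,\Lambda)$ whose tents all have height at most $K$ satisfies
\[
\exp\big(10^{-27}\,n/K^3\big)\leq\max\{N^*,n\}\leq2K^2n^2\exp\big(92\,n/K^3\big).
\]
\end{enumerate}
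\end{thm}
\begin{proof}
A scheme on $\FF(1,\Lambda)$ restricts to a scheme on $\FF(1/2,\Lambda')$ for every $\Lambda'\leq\Lambda$. Part a) is thus a consequence of Theorem~\ref{thm:Lower} and Proposition~\ref{prop:Height}~b).

For the lower bound in b), suppose first that $\Lambda_N\geq10^9$. Then Theorem~\ref{thm:Lower} with $\eps=1/100$ and $\Lambda'=\min\{\Lambda,10^{-9}\Lambda_N\}$ gives $\hgt^*\geq0.7\Lambda'$. If $\Lambda_N<10^9$, it is enough to show $\hgt^*\geq1/2$. The function $\max_{|p|\leq1}\{px_1-p^2/2\}$ belongs to $\FF(1,1)$, equals $1/2$ on $\XX$, and vanishes at the point $(0,1,\dots,1)\T$, where $\sigma=1$. All of its tents therefore have height at least $1/2$.

For the upper bound in b), we have $\hgt^*\leq\Lambda$ as before. In addition we apply Theorem~\ref{thm:Upper} with $\eta=1/n$ and $\lambda=(144n/\ln N)^{1/3}\geq12$. The height is at most $13\lambda/12\leq6\Lambda_N$, and the cost is at most $2\lambda^2n^2\sqrt N$. The range of $N$ forces $n\geq72\ln n$, so $n\geq400$. Hence $\lambda^3\leq24n/\ln n\leq5n$ and $2\lambda^2\leq n$, and the cost is at most $n^3\sqrt N\leq N$.

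In c), the upper bound is Theorem~\ref{thm:Upper} with $\lambda=K-1\geq12K/13$. If the lower bound failed, then Assumption~\ref{asm:Parameters} would hold for $\eps=1/100$, the curvature $2K$ and the cost $\max\{N^*,n\}$. Theorem~\ref{thm:Lower} would then exhibit a tent of height at least $1.4K$.
\end{proof}

The zero function plays no special role. A scheme that covers the whole class also pays on all other objectives that do not exhaust the two bounds defining the class.

\begin{cor}\label{cor:Every}
Let Assumption~\ref{asm:Parameters} hold and let $\Lambda_*\in[0,\infty]$. Every tent scheme on $\FF(1,\Lambda+\Lambda_*)$ of cost at most $N$ satisfies
\[
\hgt(g_{f_*},f_*)\geq(1-30\eps)\Lambda-\tfrac12\qquad\text{for every }f_*\in\FF(1/2,\Lambda_*).
\]
\end{cor}
\begin{proof}
Fix $f_*$ and let $\hat g$ be the concave envelope of $-f_*$ over $\XX$. For $\phi\in\FF(1/2,\Lambda)$, the function $g_{f_*+\phi}+\hat g$ is a concave tent of $\phi$. This defines a scheme of cost at most $N$, since $\hat g$ is a fixed function and the oracle for $f_*+\phi$ yields a local oracle for $\phi$. By Proposition~\ref{prop:Height}~a), its tent for $\phi=0$ has height at most $\hgt(g_{f_*},f_*)+1/2$. Now apply Theorem~\ref{thm:Lower}.
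\end{proof}

In particular, a scheme of polynomial cost for all $1$-Lipschitz functions produces a tent of height $\Omega((n/\ln n)^{1/3})$ for every $1/2$-Lipschitz function. By Proposition~\ref{prop:Height}~d), the Lipschitz constants of these tents are also $\Omega((n/\ln n)^{1/3})$, which matches Theorem~\ref{thm:Upper}.

\subsection{Comparison to the conic tents}
Theorem~\ref{thm:Main}~a) says that the conic tent has asymptotically optimal height on $\FF(1,\Lambda)$ whenever $\Lambda=o(\Lambda_N)$, although it uses one query and ignores the Lipschitz bound. For example, if $\Lambda=n^{1/4}$, then lowering the guaranteed height by one percent takes $\exp(\Omega(n^{1/4}))$ queries. By Theorem~\ref{thm:Main}~b), the conic tent is no longer optimal once $\Lambda>6\Lambda_N$.

Now consider the conjecture in \cite[Section 6]{gabl}. For $h=-\|\cdot\|_2^2$ and $\Ab=\Ib$ the objective is zero. Its concave envelope is zero, and so is its quadratic update with multiplier zero, which is concave. A modified construction that attains the envelope, or lies below every concave quadratic update, must therefore return $g_0=0$. By Theorem~\ref{thm:Lower} with $\Lambda=1$, such a construction needs $\exp(\Omega(n))$ queries to a local oracle for $h$. The conjectured statements may well hold for an intractable modification, but they cannot hold for an efficient one that treats $h$ as a black box.

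\begin{rem}
The lower bound also applies to a general positive definite $\Ab$ with smallest eigenvalue $\Lambda\geq1$, because every $f\in\FF(1,\Lambda)$ can be written as $h(\x)+\x\T\Ab\x$ with $h$ concave. The conic tent exceeds $f$ by a supremum of terms $\mathrm{Tr}(\Ab(\Xb-\x\x\T))$, where $\Xb-\x\x\T$ is positive semidefinite with trace $\sigma(\x)$. Its height is thus at most the largest eigenvalue of $\Ab$. For $\Lambda=o(\Lambda_N)$ it is asymptotically optimal up to the condition number of $\Ab$.
\end{rem}

\begin{rem}
The concave term is responsible for the difficulty. If $f$ is known to be convex and $1$-Lipschitz, then $g(\x)\coloneqq\min_{\y\in\QQ}\{f(\y)+n-\x\T\y\}$ is given by a convex problem. It is concave as a minimum of affine functions, and it equals $f$ on $\XX$, where $n-\x\T\y=\|\x-\y\|_1$. The choice $\y=\x$ shows that its height is at most one.
\end{rem}

\subsection*{Conclusion}
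We determined, up to absolute constants, the least height of concave tents of Lipschitz objectives over $\{-1,1\}^n$ for query budgets between $n^6$ and $e^{n/12}$. Well below the threshold $(n/\ln N)^{1/3}$ we also determined the leading constant, which is attained by Gabl's tent. The results are asymptotic and belong to the oracle model, so they do not rule out better tents for objectives with an explicit description. The tent of Theorem~\ref{thm:Upper} is constant wherever $\sigma\geq4n/\lambda$, and we make no claim about its performance in rounding. Its evaluation is randomized, and the optimal height for deterministic evaluation above the threshold remains open.

\end{document}
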